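# Geodesic Clustering and Block Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Bickel (2015) state that, above the Kesten–Stigum threshold, spectral clustering of geodesic distances misclassifies fewer than half the vertices of a sparse $K$-block model. We show that for every $K\ge3$ this is false, whatever algorithm is used, and that for $K=2$ it holds for every algorithm. We then prove a corrected theorem. For all $K$ and every signal-to-noise ratio $s>1$, a modified geodesic algorithm misclassifies a fraction at most $(1-1/K)/s+o(1)$. The proof is self-contained and uses only second moments and the Frobenius norm.

## 1 Introduction

Decelle et al. (2011) [7] predicted that the blocks of a sparse block model can be found efficiently, better than by chance, above the Kesten–Stigum threshold. The main theorem of Bhattacharyya and Bickel (2015) [4] asserts that throughout this range a spectral method based on geodesic distances has error below $1/2$.

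That theorem cannot be proved at full strength, because it is false for $K\ge3$. We give a counterexample, and we prove the statement for $K=2$. Our main result is a short proof of what the theorem was meant to establish: a geodesic method beats chance by a fixed margin, for every $K$, all the way to the threshold. For this we change the algorithm. We do not decide whether the original algorithm achieves such a margin.

The idea is to withhold a vanishing fraction of the edges and to insert a fresh batch of them between successive multiplications by a distance matrix. The errors of power iteration are then governed by the Frobenius norm of that matrix, which simply counts pairs of vertices. No bound on its spectrum is needed.

Section 2 contains the model and earlier work, Section 3 the algorithm, and Section 4 the theorems and proofs.

## 2 Preliminaries

### 2.1 Notation and the Block Model

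**Definition 1.** Fix $K\ge2$ and $p>q>0$, and let $B=(p-q)I+q\mathbf 1\mathbf 1^\top$. The $n$ vertices of $G$ receive independent uniform types $c_v\in[K]$. Given the types, each pair $\{u,v\}$ is an edge independently with probability $B_{c_uc_v}/n$.

Put
$$\lambda_1=\frac{p+(K-1)q}{K},\quad \lambda_2=\frac{p-q}{K},\quad s=\frac{\lambda_2^2}{\lambda_1},\quad \alpha=1-\frac1s,\quad \beta=1-\frac1K .$$
The threshold condition is $s>1$, that is,
$$(p-q)^2>K\bigl(p+(K-1)q\bigr).\tag{1}$$
It implies $\lambda_2>1$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Constants $C$ depend only on $K,p,q$, and "whp" means with probability tending to 1.

Let $J=I-\mathbf 1\mathbf 1^\top/n$, and let $J_K$ be its $K\times K$ analogue. The columns of $J_K$ are $f_b=e_b-\mathbf 1/K$. We encode the types in the $n\times K$ matrix
$$X_{vb}=\sqrt{K/n}\,f_b(c_v),$$
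with columns $X_b$. Directly from the definitions,
$$XJ_K=X,\qquad \|X\|^2=K-1,\qquad B_{c_uc_v}/n=\lambda_1/n+\lambda_2(XX^\top)_{uv}.\tag{2}$$

**Definition 2.** An *estimator* $\hat c\in[K]^n$ is a function of $G$ and of independent randomness. Its *error* is
$$W=\min_{\pi}\frac1n\sum_{v=1}^n \mathbf 1\bigl(\pi(\hat c_v)\ne c_v\bigr),$$
where $\pi$ ranges over the permutations of $[K]$.

### 2.2 Spectral Clustering with Geodesic Distances

The method of [4] applies $K$-means to the leading eigenvectors of the doubly centered matrix of squared distances. Theorem 1 of [4] says that under (1) it satisfies
$$\mathrm P(W<1/2)\to1.\tag{3}$$

The argument approximates distances within and between blocks by the solutions $\tau_1$ and $\tau_2$ of
$$\lambda_2^t+(\lambda_1^t-\lambda_2^t)/K=n\qquad\text{and}\qquad(\lambda_1^t-\lambda_2^t)/K=n .$$
The eigenvalue gap in Section 4.5 of [4] requires $|\tau_1-\tau_2|$ to be of order $\log n$. But $\lambda_2<\lambda_1$, so both solutions equal $\log(Kn)/\log\lambda_1+o(1)$, and this step fails.

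### 2.3 Asymptotics

Massoulié (2014) [14] and Mossel, Neeman and Sly (2013) [15] showed how to beat chance under (1) for $K=2$. Abbe and Sandon (2015) [3] did so for all $K$. These proofs, like that of Bordenave, Lelarge and Massoulié (2015) [5], enumerate the ways in which long walks can intersect.

The simplest proof we know is that of Hopkins and Steurer (2017) [12]. It analyzes overlapping pairs of self-avoiding walks of logarithmic length, evaluates the walk sums by color coding, and rounds through a convex program. Stephan and Massoulié (2018) [18] and Abbe et al. (2018) [1] treat the indicator matrix of a fixed distance, which we also use, building on the spectral analysis in [14]. Recently Hopkins et al. (2026) [11] and Dong and McKenzie (2026) [8] described informative eigenvectors of the non-backtracking matrix and the Bethe Hessian through nearby types. Theorem 4 below is a statement of that kind.

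Our closest precedents are due to Abbe and Sandon. Their sphere comparison method [2] counts withheld edges between two spheres, which is essentially the product (4) below with a single batch. The algorithm of [3] ends with one step along withheld edges and one sum over spheres, applied to an estimate obtained from non-backtracking walks. Our observation is that repeating this step suffices by itself. This removes the enumeration of intersecting walks, the trace method, color coding and convex programming.

Several other ingredients are borrowed:

- Power iteration with fresh samples is a familiar device; see Hardt and Price (2014) [10].
- Lemma 1 is the computation of Kesten and Stigum (1966) [13].
- Lemmas 3 and 6 are versions of standard facts from [16].
- High-degree vertices are used to align labels in [17] and [6].
- The selection rule in Step 4 is that of Gonzalez (1985) [9].

We prove everything we use from these sources.

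## 3 Algorithm

The input is $G$ and $K$. Set
$$m=\lceil\log n\rceil,\quad \ell=\lceil\sqrt m\,\rceil,\quad r=\lceil\sqrt\ell\,\rceil,\quad \varepsilon=m^{-2},\quad \theta=1-2(m+1)\varepsilon .$$
Note that $\theta\to1$ and $m^\ell=n^{o(1)}$.

1. Split $G$ into a graph $G'$ and $n\times n$ zero–one matrices $H_0,\dots,H_m$. Independently, each edge $\{u,v\}$ goes to exactly one place. It stays in $G'$ with probability $\theta$, and goes to each of the entries $H_t(u,v)$, $H_t(v,u)$, $0\le t\le m$, with probability $\varepsilon$.

2. Let $D_{uv}=1$ if the geodesic distance from $u$ to $v$ in $G'$ is $\ell$, and $D_{uv}=0$ otherwise. Define
$$Q=D\,(JH_1J)\,D\,(JH_2J)\,D\cdots(JH_mJ)\,D.\tag{4}$$

3. Call $w$ a *hub* if column $w$ of $H_0$ has exactly $\ell$ ones. Choose $r$ distinct hubs uniformly at random, with columns $h_1,\dots,h_r$. Compute the unit vectors $QJh_i/\|QJh_i\|$.

4. Select $K$ of these unit vectors, $y_1,\dots,y_K$. Start with any one, and repeatedly add the one farthest from the set already selected.

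5. Let $\hat\lambda_1$ be the average degree of $G'$. Put $\hat\lambda_2=\|QJh_1\|^{1/(\ell m)}$ and $\hat\alpha=(1-\hat\lambda_1/\hat\lambda_2^2)_+$. Define $z_v\in\mathbb R^K$ by
$$z_v(a)=1/K+\sqrt{\hat\alpha\beta n/K}\;y_a(v).$$

6. Independently for each $v$, set $\hat c_v=a$ with probability $(1-\|z_v-e_a\|^2)_+$. With the remaining probability, choose $\hat c_v$ uniformly.

If a step cannot be carried out, the output is arbitrary. We make two observations.

(a) The probabilities in Step 6 sum to at most 1. Suppose $k\ge1$ of them are positive. The sum of the squared distances from a point to $k$ of the $e_a$ is smallest at their centroid, where it equals $k-1$. So the probabilities sum to at most $k-(k-1)$.

(b) Whp all degrees in $G$ are at most $m$, since $n\binom nm(p/n)^m\le np^m/m!\to0$. Then $D$ has at most $nm^\ell$ nonzero entries and is found by breadth-first search. The matrix $Q$ is applied factor by factor to $r$ vectors. So whp the algorithm takes $n^{1+o(1)}$ arithmetic operations.

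## 4 Theoretical Results

**Theorem 1.** *Under (1), for every $K\ge2$, the algorithm of Section 3 satisfies*
$$W\le\frac{1-1/K}{s}+o_P(1)=\frac{(K-1)\bigl(p+(K-1)q\bigr)}{(p-q)^2}+o_P(1).$$

**Theorem 2.**

*(i) If $K=2$, every estimator satisfies (3).*

*(ii) If $K\ge3$, $q=0.05$ and $p=1.05K+0.05$, then (1) holds, but every estimator has $W\ge 8/15-o_P(1)$. In particular $\mathrm P(W<1/2)\to0$.*

**Notes:**

1. Random guessing has error $1-1/K+o_P(1)$, so Theorem 1 beats it by a fixed margin whenever (1) holds.
2. Theorem 1 gives (3), with a margin, whenever $s>2(1-1/K)$. For $K=2$ this is exactly (1).
3. The bound tends to 0 as $s\to\infty$, which is the behavior asserted in the second note to Theorem 1 of [4]. Sharper results are known for large $s$ [2, 6, 17].
4. As in the statement in [4], the error is counted over all $n$ vertices. Theorem 2 covers the algorithm of [4], however it labels the vertices outside the giant component.

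The proof of Theorem 1 has two parts.

I. We estimate three statistics of $R=(\theta\lambda_2)^{-\ell}D$ by comparison with a branching process.

II. We deduce that the rescaled product $M=(\theta\lambda_2)^{-\ell(m+1)}(\varepsilon\lambda_2)^{-m}Q$ is close to a matrix of rank $K-1$.

**Theorem 3.** *Under (1):*

*(i) $\|X^\top RX-J_K\|\le m^{-2}$ whp;*

*(ii) $\|RX_b\|^2\le\beta/\alpha+o_P(1)$ for each $b$;*

*(iii) $\|R\|\le\sqrt n/m^3$ whp.*

**Theorem 4.** *Under (1), $\|M-RX(RX)^\top\|=o_P(1)$.*

By Chebyshev's inequality, the block sizes $n_a$ whp satisfy
$$|n_a-n/K|\le m\sqrt n\qquad\text{for all }a.\tag{5}$$
In Sections 4.1–4.5 we condition on types satisfying (5). All estimates are uniform over such types.

### 4.1 A Branching Process Computation

Let a particle of type $a$ have independent $\mathrm{Poi}(\theta B_{ab}/K)$ numbers of children of each type $b$. Let $Z_j\in\mathbb N^K$ count generation $j$ by type, and put $Z=(Z_0,\dots,Z_\ell)$. Write $\mathbb E_a$ for expectation when $Z_0=e_a$, and define
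$$Y_b(Z)=(\theta\lambda_2)^{-\ell}\langle f_b,Z_\ell\rangle .$$

**Lemma 1.** *Under (1), $\mathbb E_aY_b=f_b(a)$ and $\sum_a\mathbb E_aY_b^2\to\beta/\alpha$.*

*Proof.* Given the past, $Z_j$ has independent Poisson coordinates with mean vector $\theta BZ_{j-1}/K$. Since $Bf_b/K=\lambda_2f_b$, the sequence $(\theta\lambda_2)^{-j}\langle f_b,Z_j\rangle$ is a martingale started at $f_b(a)$. Its $j$th increment has second moment
$$(\theta\lambda_2)^{-2j}\sum_kf_b(k)^2\,\mathbb E_aZ_j(k).$$
Now $\sum_a\mathbb E_aZ_j(k)=(\theta\lambda_1)^j$ and $\|f_b\|^2=\beta$. Hence $\sum_a\mathbb E_aY_b^2=\beta\sum_{j=0}^\ell(\theta s)^{-j}\to\beta/\alpha$. ∎

### 4.2 Edge Splitting and Neighborhood Exploration

**Lemma 2.** *The law of $(G',H_0,\dots,H_m)$ is within $o(1)$ in total variation of the following law: the edge indicators of $G'$ and the off-diagonal entries of the $H_t$ are all independent Bernoulli variables, with means $\theta B_{c_uc_v}/n$ and $\varepsilon B_{c_uc_v}/n$ respectively.*

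*Proof.* Distinct pairs $\{u,v\}$ are independent under both laws. Fix a pair, let $x=B_{c_uc_v}/n$, and let $(w_i)=(\theta,\varepsilon,\dots,\varepsilon)$ list the probabilities in Step 1.

The outcome "present in place $i$ only" has probability $w_ix$ under the first law and $w_ix\prod_{j\ne i}(1-w_jx)$ under the second. Every other outcome is at least as likely under the second law. So the distance for this pair is at most $x^2\sum_{i\ne j}w_iw_j\le x^2(1-\theta^2)$. The sum over all pairs is at most $p^2(1-\theta^2)\to0$. ∎

It therefore suffices to prove Theorems 1, 3 and 4 under the independent law, and we do so.

Let $Z^v_j$ count by type the vertices at distance $j$ from $v$ in $G'$, and put $Z^v=(Z^v_0,\dots,Z^v_\ell)$.

**Lemma 3.** *If $F=F_n$ satisfies $\sup|F|\le n^{o(1)}$, then for each $a$,*
$$\frac1{n_a}\sum_{v:\,c_v=a}F(Z^v)=\mathbb E_aF(Z)+O_P(n^{-1/9}).$$
*This does not require (1). It also holds for $G$, with $\theta$ replaced by 1.*

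*Proof.* Fix $u\ne v$ of type $a$ and mark both as found. Run a breadth-first search to depth $\ell$ from $u$ and then from $v$, examining only edges to vertices not yet found. The searches produce $Z^u$ and $Z^v$ unless $u$ and $v$ are within distance $2\ell$. That event has probability at most $\sum_{j\le2\ell}p^j/n=n^{-1+o(1)}$.

Suppose at most $n^{1/4}$ vertices have been found, and the next vertex to be processed has type $k$. Its numbers of new neighbors of each type $b$ are independent $\mathrm{Bin}(n_b-O(n^{1/4}),\theta B_{kb}/n)$ variables. Recall that
$$d_{TV}(\mathrm{Bin}(N,x),\mathrm{Poi}(Nx))\le Nx^2,\qquad d_{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|x-y|.$$
By (5), this step can be coupled to a branching step with failure probability $O(m/\sqrt n)$.

Two independent branching processes have $n^{o(1)}$ particles in expectation up to generation $\ell$. So they have more than $n^{1/4}$ with probability at most $n^{-1/4+o(1)}$. Adding the errors, $(Z^u,Z^v)$ is within $n^{-1/4+o(1)}$ in total variation of two independent copies of $Z$.

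Expanding the square, the average in the lemma has mean square deviation at most $n^{-1/4+o(1)}$ from $\mathbb E_aF(Z)$. Markov's inequality finishes the proof. ∎

### 4.3 Proof of Theorem 3

We have $(RX)_{vb}=\sqrt{K/n}\,Y_b(Z^v)$. Let $F=Y_b\mathbf 1(|Y_b|\le m^\ell)$. For large $n$ we have $\theta\lambda_2\ge1$. So, by observation (b), whp $F(Z^v)=Y_b(Z^v)$ for every $v$. By Lemma 1,
$$|\mathbb E_aF-f_b(a)|\le m^{-\ell}\,\mathbb E_aY_b^2=o(m^{-2}),\qquad \mathbb E_aF^2\le \mathbb E_aY_b^2 .$$
Apply Lemma 3 to $F$ and $F^2$, and use (5):
$$(X^\top RX)_{kb}=\sum_af_k(a)f_b(a)+o_P(m^{-2}),\qquad \|RX_b\|^2\le\sum_a\mathbb E_aY_b^2+o_P(1).$$
The first relation is (i), because $J_K^2=J_K$. The second, with Lemma 1, is (ii).

For (iii), $\|D\|^2$ is at most the number of directed paths of length $\ell$ in $G'$. By (5), the mean of this number is at most $n(\theta\lambda_1+Cm/\sqrt n)^\ell\le2n(\theta\lambda_1)^\ell$. Thus
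$$\mathbb E\|R\|^2\le2n(\theta s)^{-\ell}=o(n/m^6),$$
since $s>1$ and $\ell\ge\sqrt m$. Markov's inequality gives (iii). ∎

### 4.4 Perturbation of the Product: Proof of Theorem 4

Put $N_t=JH_tJ/(\varepsilon\lambda_2)-XX^\top$. These matrices are independent of each other and of $G'$, and
$$M=R(XX^\top+N_1)R\cdots(XX^\top+N_m)R.\tag{6}$$

**Lemma 4.** *With $\gamma=Cm/\sqrt n$, all nonrandom $n\times n$ matrices $A,A'$ satisfy*
$$\mathbb E\|AN_tA'\|^2\le\gamma^2\|A\|^2\|A'\|^2 .$$

*Proof.* The left side is the squared norm of the mean plus the total variance. By (2), and because $H_t$ has zero diagonal,
$$\mathbb EN_t=JXX^\top J-XX^\top-\frac{p}{n\lambda_2}J .$$
By (5), $\|JX-X\|\le Cm/\sqrt n$. Hence $\|\mathbb EN_t\|_{\rm op}\le Cm/\sqrt n$, which bounds the contribution of the mean.

The entries of $H_t$ are independent, with variances at most $\varepsilon p/n$. So the total variance is at most
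$$\frac{p}{\varepsilon\lambda_2^2n}\sum_{u,v}\|AJe_u\|^2\,\|e_v^\top JA'\|^2\le\frac{Cm^2}{n}\|A\|^2\|A'\|^2 .\qquad∎$$

Now condition on a graph $G'$ that satisfies Theorem 3(i), Theorem 3(iii) and $\|RX\|\le C$. These hold whp. Let $S=X^\top RX$ and $A_j=R(XX^\top R)^j$. For $1\le j\le m$,
$$\|S^{j-1}-J_K^{j-1}\|_{\rm op}\le(1+m^{-2})^m-1\to0 .$$
Since $R$ is symmetric and $XJ_K=X$, it follows that
$$A_j=RX\,S^{j-1}(RX)^\top=RX(RX)^\top+o(1)\tag{7}$$
in Frobenius norm, uniformly in $1\le j\le m$. In particular $\|A_j\|\le C$ for $j\ge1$. For large $n$, all of $A_0,\dots,A_m$ have norm at most $\sqrt n/m^3$.

Expand (6). The term with no factor $N_t$ is $A_m$. There are $\binom mk$ terms with $k$ such factors, each of the form
$$A_{j_0}N_{t_1}A_{j_1}\cdots N_{t_k}A_{j_k},\qquad t_1<\dots<t_k,\quad j_0+\dots+j_k=m-k .$$
Apply Lemma 4 to $N_{t_1},\dots,N_{t_k}$ in turn, each time conditioning on the later factors. The root mean square norm of the term is then at most $\gamma^k\prod_i\|A_{j_i}\|$.

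Put $\eta=\gamma\sqrt n/m^3=C/m^2$. If $k<m$, then some $j_i\ge1$, and the bound is at most $C\eta^k$. If $k=m$, it is at most $\sqrt n\,\eta^m$. By the triangle inequality,
$$\bigl(\mathbb E\|M-A_m\|^2\bigr)^{1/2}\le C\bigl((1+\eta)^m-1\bigr)+\sqrt n\,\eta^m\to0,$$
because $m\eta\to0$ and $m\ge\log n$. Together with (7), this proves Theorem 4. ∎

### 4.5 Proof of Theorem 1

By Theorems 3 and 4,
$$\|M\|=O_P(1),\qquad MX_a=RXSe_a+o_P(1)=RX_a+o_P(1).\tag{8}$$
The vectors $X_a$ are unknown, but the column of a hub of type $a$ can stand in for $X_a$. Let $a_i$ be the type of the $i$th chosen hub, and put $\kappa=\sqrt K\lambda_2/\lambda_1$.

**Lemma 5.** *Whp there are at least $r$ hubs and every type occurs among $a_1,\dots,a_r$. Moreover,*
$$\max_{i\le r}\Bigl\|\frac{\sqrt n}{\ell}MJh_i-\kappa RX_{a_i}\Bigr\|=o_P(1).$$

*Proof.* Let $\nu_a$ be the probability vector whose $u$th entry is proportional to $B_{c_ua}=\lambda_1+\lambda_2\sqrt{Kn}\,X_{ua}$. By (5), the normalizing sum is $n\lambda_1(1+O(m/\sqrt n))$. Therefore
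$$\max_u\nu_a(u)\le C/n,\qquad \|\sqrt n\,J\nu_a-\kappa X_a\|\to0.\tag{9}$$

Let $w$ have type $a$, and let $U$ be a set of $\ell$ vertices other than $w$. Column $w$ of $H_0$ has support $U$ with probability
$$(1+O(\varepsilon))\prod_{u\in U}\frac{\varepsilon B_{c_ua}}n .$$
Also, $\ell$ independent draws from $\nu_a$ are distinct and avoid $w$ with probability $1-O(\ell^2/n)$. This has two consequences.

First, $w$ is a hub with probability $(1+o(1))(\varepsilon\lambda_1)^\ell/\ell!=n^{-o(1)}$, whatever its type. The columns are independent. By Chebyshev's inequality, whp there are $n^{1-o(1)}$ hubs, and each type has a share $1/K+o_P(1)$ of them. Since $r\to\infty$, whp every type is chosen.

Second, given that $w$ is a hub, its column is within $O(\varepsilon)$ in total variation of the count vector of $\ell$ independent draws from $\nu_a$. Condition on the set of hubs, on those chosen, and on $M$, which is independent of $H_0$. At a cost $O(r\varepsilon)\to0$, replace each $h_i$ by such a count vector. Then
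$$\sum_{i\le r}\mathbb E\Bigl\|\frac{\sqrt n}{\ell}MJ(h_i-\ell\nu_{a_i})\Bigr\|^2\le\sum_{i\le r}\frac n\ell\sum_u\nu_{a_i}(u)\|MJe_u\|^2\le\frac{Cr}{\ell}\|M\|^2 .$$
Since $r/\ell\to0$, the lemma follows from (8), (9) and Markov's inequality. ∎

We now follow Steps 4–6.

*Step 4.* By (5), $\|X_a\|^2\to\beta$. By Theorem 3(i), $\langle X_a,RX_b\rangle$ tends in probability to $\beta$ if $a=b$ and to $-1/K$ otherwise. With Theorem 3(ii), this shows that whp $\|RX_a\|$ is bounded and bounded away from 0. It also shows that the unit vectors $g_a=RX_a/\|RX_a\|$ satisfy
$$\langle g_a,X_a\rangle\ge\sqrt{\alpha\beta}-o_P(1),\qquad \langle g_b,X_a\rangle\le0\ \text{ whp for }b\ne a.\tag{10}$$
So $\|g_a-g_b\|\ge\sqrt\alpha-o_P(1)$ for $a\ne b$.

By Lemma 5, the unit vectors of Step 3 form $K$ nonempty clusters of radius $o_P(1)$ around $g_1,\dots,g_K$. Whp Step 4 takes one vector from each cluster. After permuting the output labels, $\|y_a-g_a\|=o_P(1)$ for all $a$.

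*Step 5.* By Chebyshev's inequality, $\hat\lambda_1\to\lambda_1$ in probability. By Lemma 5,
$$\log\|QJh_1\|=\ell(m+1)\log(\theta\lambda_2)+m\log(\varepsilon\lambda_2)+\log(\ell/\sqrt n)+O_P(1).$$
Dividing by $\ell m$ gives $\hat\lambda_2\to\lambda_2$, and hence $\hat\alpha\to\alpha$, in probability. Since $e_{c_v}(a)=1/K+\sqrt{n/K}\,X_{va}$, (10) yields
$$\frac1n\sum_v\|z_v-e_{c_v}\|^2=\frac1K\sum_a\bigl\|\sqrt{\hat\alpha\beta}\,y_a-X_a\bigr\|^2\le\alpha\beta-2\alpha\beta+\beta+o_P(1)=\frac\beta s+o_P(1).$$

*Step 6.* Given Steps 1–5, the vertices are labeled independently, and $v$ is mislabeled with probability at most $\|z_v-e_{c_v}\|^2$. Chebyshev's inequality gives $W\le\beta/s+o_P(1)$. ∎

### 4.6 Proof of Theorem 2

The types are now random again.

**Lemma 6.** *Fix $k$. Let $U$ be a union of components of $G$, determined by $G$, with $|U|\le k$. Condition on $G$, on $\hat c$ and on the types outside $U$. On the event (5), the conditional law of the types in $U$ is uniformly within $o(1)$ of the law proportional to $\prod B_{c_uc_v}$, the product being over the edges in $U$.*

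*Proof.* Given $G$, the estimator is independent of the types. By Bayes' rule, the conditional law is proportional to the stated product times $\prod(1-B_{c_uc_v}/n)$, taken over the nonadjacent pairs that meet $U$. Outside $U$, each type has frequency $1/K+o(1)$. So the second product is $e^{-\lambda_1|U|}+o(1)$ for every assignment of types to $U$. ∎

*Part (i).* For $K=2$ we always have $W\le1/2$, with equality only if $\hat c$ and $c$ agree at exactly $n/2$ vertices. Fix $k$. By Lemma 3, a fraction $e^{-\lambda_1}+o_P(1)$ of the vertices are isolated. Let $U$ consist of the first $k$ of them.

Under the conditioning of Lemma 6, the number of agreements outside $U$ is fixed. The law of the number inside $U$ is within $o(1)$ of $\mathrm{Bin}(k,1/2)$. Hence $\limsup_n\mathrm P(W=1/2)\le C/\sqrt k$. Now let $k\to\infty$.

*Part (ii).* Here $\lambda_1=1.1$ and $\lambda_2^2=1.1025$, so (1) holds. Fix $k$ and a permutation $\pi$. Let $V_k$ be the set of vertices in components of size at most $k$, and put
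$$\xi_u=\mathbf 1(u\in V_k)\bigl[\mathbf 1(\pi(\hat c_u)=c_u)-1/K\bigr].$$

When $u\in V_k$, apply Lemma 6 to the component $U$ of $u$. The approximating law is invariant under permutations of $[K]$, so on (5) the conditional mean of $\xi_u$ is $o(1)$. The conditioning fixes $\xi_v$ for all $v\notin U$. Therefore $\mathbb E[\xi_u\sum_v\xi_v]\le k+o(n)$ uniformly in $u$, and $n^{-1}\sum_u\xi_u\to0$ in mean square. As there are finitely many $\pi$,
$$W\ge\beta\,|V_k|/n-o_P(1).$$

By Lemma 3, $|V_k|/n$ converges in probability to the chance that a $\mathrm{Poi}(1.1)$ branching process has at most $k$ particles in all. As $k\to\infty$, this increases to $1-\rho$, where the survival probability $\rho$ satisfies
$$1.1\rho=-\log(1-\rho)\ge\rho+\rho^2/2 .$$
Thus $\rho\le1/5$. Since $\beta\ge2/3$, we obtain $W\ge\frac23\cdot\frac45-o_P(1)=\frac8{15}-o_P(1)$. ∎

## 5 Conclusion

With three or more blocks, the Kesten–Stigum condition does not guarantee error below $1/2$. It does guarantee error at most $(1-1/K)/s+o_P(1)$, and a geodesic method attains this in almost linear time without knowing $p$ or $q$. Beyond a standard local computation, the threshold is reached through one variance bound, Lemma 4, and the expansion of one product. The tuning parameters were chosen to shorten the proof, and we make no claim about performance at moderate $n$.

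## References

1. Abbe, E., Boix, E., Ralli, P., Sandon, C.: Graph powering and spectral robustness. arXiv:1809.04818 (2018)
2. Abbe, E., Sandon, C.: Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609 (2015)
3. Abbe, E., Sandon, C.: Detection in the stochastic block model with multiple clusters: proof of the achievability conjectures, acyclic BP, and the information-computation gap. arXiv:1512.09080 (2015)
4. Bhattacharyya, S., Bickel, P.J.: Spectral clustering and block models: a review and a new algorithm. arXiv:1508.01819 (2015)
5. Bordenave, C., Lelarge, M., Massoulié, L.: Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. In: Proc. FOCS, pp. 1347–1357 (2015)
6. Chin, B., Sly, A.: Optimal recovery of block models with $q$ communities. arXiv:2010.10672 (2020)
7. Decelle, A., Krzakala, F., Moore, C., Zdeborová, L.: Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E 84, 066106 (2011)
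8. Dong, D., McKenzie, T.: Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802 (2026)
9. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38, 293–306 (1985)
10. Hardt, M., Price, E.: The noisy power method: a meta algorithm with applications. In: Proc. NIPS (2014)
11. Hopkins, S.B., Hua, Y., Mohanty, S., Rajaraman, A., Steurer, D.: Optimal robust community detection. arXiv:2611.25157 (2026)
12. Hopkins, S.B., Steurer, D.: Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264 (2017)
13. Kesten, H., Stigum, B.P.: Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Ann. Math. Statist. 37, 1463–1481 (1966)
14. Massoulié, L.: Community detection thresholds and the weak Ramanujan property. In: Proc. STOC, pp. 694–703 (2014)
15. Mossel, E., Neeman, J., Sly, A.: A proof of the block model threshold conjecture. arXiv:1311.4115 (2013)
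16. Mossel, E., Neeman, J., Sly, A.: Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields 162, 431–461 (2015)
17. Mossel, E., Neeman, J., Sly, A.: Belief propagation, robust reconstruction and optimal recovery of block models. Ann. Appl. Probab. 26, 2211–2256 (2016)
18. Stephan, L., Massoulié, L.: Robustness of spectral methods for community detection. arXiv:1811.05808 (2018)
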